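# When is the Fisher confidence ellipsoid attainable for a normal regression mixture with known concentrations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence sets for a fixed number of slopes of one component are studied in a normal mixture with known varying concentrations, $n$ observations and $d$ regressors. The component means are bounded, and the covariance spectra are bounded away from zero and infinity. The Gram matrix of the concentrations is uniformly nonsingular, and the concentrations are bounded away from zero. We prove that the expected volume prescribed by the Fisher information can be attained uniformly, with uniform coverage, if and only if $d^2/n\to0$. For $n/d^2\to0$ we construct a family of parameters on which the Fisher ellipsoid is asymptotically as small as with observed component labels. On this family, the worst-case expected volume of every uniformly valid confidence set is asymptotically at least that of the nonparametric least squares ellipsoid. This bound is attained if $d\le n^{1-\gamma}$ for some $\gamma>0$.

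## 1 Introduction

The subject of this paper is the smallest possible size of a confidence set for regression coefficients in a finite mixture whose concentrations are known and vary between subjects.

Miroshnichenko and Maiboroda [14] proposed two kinds of ellipsoid for a fixed number $d$ of regressors. The nonparametric one uses the minimax weights of [12] and the least squares estimator of [10]. The parametric one assumes that responses and regressors are jointly normal in each component, and takes its shape from the Fisher information. In their simulations the parametric ellipsoids are much smaller, a gain they attribute to the additional knowledge of the distributions. Other improvements on minimax weighting, also in fixed dimension, appear in [5, 11, 13].

One source of parametric information is the distribution of the regressors, which helps to identify the component of each subject. Using it involves covariance matrices with about $d^2/2$ unknown entries each. It is natural to ask for which $d$ the gain survives.

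Known results do not settle this. For a single normal sample, Koltchinskii and Zhilova [7] obtain efficient estimators of sufficiently smooth functionals whenever $d\le n^{1-\gamma}$. For models with $P$ parameters, plug-in estimators generally need $P^2\ll n$ [9, 16], and the jackknife relaxes this to $P^{3/2}\ll n$ [9]. In our model these conditions would read $d^4\ll n$ and $d^3\ll n$. Ritov and Bickel [17] showed that information bounds can be unattainable in infinite-dimensional models. The limits of learning a normal mixture density or classification rule are studied in [1, 4, 8], but those results do not concern the size of confidence sets for coefficients that remain $\sqrt n$-estimable.

We consider a fixed number of slopes, under the boundedness and nonsingularity assumptions of Section 2. If $d^2/n\to0$, a suitable estimator attains the Fisher ellipsoid uniformly. If $n=O(d^2)$ and the concentrations are bounded away from zero, no confidence set does. If $n/d^2\to0$, the entire parametric gain disappears on an explicit family of normal mixtures, although the Fisher information there predicts the largest possible gain. Theorem 4 collects these statements.

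Section 2 describes the model. Section 3 extends the least squares ellipsoid to growing $d$. Section 4 studies the Fisher information, and Section 5 constructs the parametric ellipsoid. The lower bounds are proved in Section 6. Section 7 gives numerical examples, and Section 8 concludes.

## 2 The model

There are $n$ independent subjects. Subject $j$ belongs to an unobserved component $\kappa_j\in\{1,\dots,M\}$, where $M\ge2$. The probabilities $p_j^m=\mathsf P\{\kappa_j=m\}$ are known and may depend on $n$. We observe $\xi_j=(Y_j,X_j^T)^T\in\mathbb R^{d+1}$, where
$$Y_j=b_0^{\kappa_j}+\sum_{i=1}^d b_i^{\kappa_j}X_j^i+\varepsilon_j .$$
Given $\kappa_j=m$, the regressors and the centered error are independent and normal. An intercept is included, as in the simulations of [14]. Thus $\xi_j$ has in component $m$ a density $f_m$ of the form $N(\mu_m,\Sigma_m)$, with no constraint linking $\mu_m$ and $\Sigma_m$.

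Fix $K\ge2$. The parameter $\tau=(\mu_m,\Sigma_m)_{m\le M}$ ranges over
$$\Theta=\{\tau:\ \|\mu_m\|\le K,\ K^{-1}I\le\Sigma_m\le KI\ \text{ for all } m\}.$$
The parameter of interest is $\beta=\beta(\tau)=(b_1^k,\dots,b_q^k)^T$. The numbers $M,k,q$ are fixed, while $d=d_n\ge q$ may grow. We write $L$ for the matrix that extracts the coordinates corresponding to $X^1,\dots,X^q$.

Put $\mathbf p_j=(p_j^1,\dots,p_j^M)^T$ and $\Gamma_n=n^{-1}\sum_j\mathbf p_j\mathbf p_j^T$. We use two assumptions.

- **(A1)** The least eigenvalue of $\Gamma_n$ is at least $\lambda>0$.
- **(A2)** $p_j^m\ge c_0>0$ for all $j,m,n$.

The first is equivalent to the condition on $\det\Gamma_n$ in [14, Theorem 2]. The second appears in [14, Theorem 3].

The minimax weights $a_j^m=(\Gamma_n^{-1}\mathbf p_j)_m$ are bounded by $1/\lambda$ and satisfy $n^{-1}\sum_ja_j^mp_j^l=\mathbb 1\{m=l\}$. Let
$$A_n=\frac1n\sum_j(a_j^k)^2=(\Gamma_n^{-1})_{kk},\qquad \bar p_n=\frac1n\sum_jp_j^k .$$
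Then $1\le1/\bar p_n\le A_n\le1/\lambda$.

Fix $\alpha\in(0,1)$. A jointly measurable confidence set $B_n\subset\mathbb R^q$ is *honest* on a parameter set $\Theta'$ if
$$\liminf_n\ \inf_{\tau\in\Theta'}\mathsf P_\tau\{\beta(\tau)\in B_n\}\ge1-\alpha .$$
Let $Q$ be the $(1-\alpha)$-quantile of $\chi^2_q$, and let $\omega$ be the volume of the ball of radius $\sqrt Q$ in $\mathbb R^q$. The ellipsoid
$$B(\hat\beta,V)=\{\beta:\ n(\beta-\hat\beta)^TV^{-1}(\beta-\hat\beta)\le Q\}$$
has volume $\mathcal V_n(V)=\omega n^{-q/2}\sqrt{\det V}$.

Constants $c,C$ never depend on $n$, $d$ or $\tau$, and all asymptotic statements are uniform in $\tau$. The symbol $\|\cdot\|$ denotes a Hilbert norm or an operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Tensor products carry their Hilbert norm.

## 3 Least squares ellipsoids

Let $Z_j=(1,X_j^T)^T$, $\mathbf b=(b_0^k,\dots,b_d^k)^T$ and $D=D(\tau)=\mathsf E[Z_jZ_j^T\mid\kappa_j=k]$. The estimator of [10, 14] solves $\sum_ja_j^kZ_j(Y_j-Z_j^T\mathbf b)=0$. The block of its dispersion matrix that corresponds to $\beta$ is
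$$V^{LS}(\tau)=\frac1n\sum_j(a_j^k)^2\operatorname{Cov}_\tau\big(LD^{-1}Z_j(Y_j-Z_j^T\mathbf b)\big).$$

On $\Theta$, the eigenvalues of $D$ and $V^{LS}$ lie in $[c,C]$. For the lower bound on $V^{LS}$, condition on $(\kappa_j,X_j)$. The entries of $V^{LS}$ are polynomials in the component means and covariances of $q+1$ affine functions of $\xi$. The coefficient vectors of these functions are bounded and Lipschitz in $\tau$. Hence
$$\|V^{LS}(\tau)-V^{LS}(\tau')\|\le C\max_m\big(\|\mu_m-\mu_m'\|+\|\Sigma_m-\Sigma'_m\|\big).\tag{1}$$

For a subsample $J$, let $a^m_{j,J}$ be the minimax weights computed within $J$. Call $J$ *regular* if its Gram matrix has least eigenvalue at least $\lambda/2$. Suppose $n_1\to\infty$ and $n_1/n\to0$. For large $n$ we can choose any fixed number of disjoint regular subsamples of size $n_1$, with a regular remainder. Indeed, by Chebyshev's inequality a random choice succeeds with probability tending to one. We fix such a choice using the concentrations alone.

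The *pilot* $\tilde\tau\in\Theta$ based on $J$ is obtained from
$$\check\mu_m=\frac1{|J|}\sum_{j\in J}a^m_{j,J}\xi_j,\qquad \check\Sigma_m=\frac1{|J|}\sum_{j\in J}a^m_{j,J}\xi_j\xi_j^T-\check\mu_m\check\mu_m^T$$
by projecting the means onto the ball of radius $K$ and clipping the eigenvalues to $[K^{-1},K]$.

**Lemma 1.** *If $J$ is regular and $|J|=n_1\ge d$, then $\|\tilde\mu_m-\mu_m\|+\|\tilde\Sigma_m-\Sigma_m\|=O_P(\sqrt{d/n_1})$.*

*Proof.* The weighted first and second moments are unbiased, and $\mathsf E\|\check\mu_m-\mu_m\|^2\le Cd/n_1$. For a unit vector $x$, the variables $a^m_{j,J}(x^T\xi_j)^2$ have bounded subexponential norms. By Bernstein's inequality [18], their average deviates from its mean by more than $t$ with probability at most $2\exp(-cn_1\min(t,t^2))$. A union bound over a $1/4$-net of the sphere, with at most $9^{d+1}$ points, gives the bound for $\check\Sigma_m$. Projection and clipping at most double the errors. ∎

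To control the bias when $d$ is large, we solve the least squares equation in a few steps on fresh data. For $\gamma\in(0,1)$ put $n_1=\lceil n^{1-\gamma/4}\rceil$ and $T=\lceil2/\gamma\rceil$. Take regular subsamples $J_0,\dots,J_{T-1}$ of size $n_1$, and let $J_T$ be the remainder. Compute $\tilde\tau$ from $J_0$, and set $\tilde D=D(\tilde\tau)$, $\mathbf b_0=0$ and
$$\mathbf b_t=\mathbf b_{t-1}+\tilde D^{-1}\frac1{|J_t|}\sum_{j\in J_t}a^k_{j,J_t}Z_j(Y_j-Z_j^T\mathbf b_{t-1}),\qquad t=1,\dots,T.$$
Define $B_n^{LS}=B(L\mathbf b_T,V^{LS}(\tilde\tau))$.

**Theorem 1.** *Assume that*

1. *(A1) holds;*
2. *$d\le n^{1-\gamma}$.*

*Then, uniformly on $\Theta$, $\mathsf P_\tau\{\beta\in B_n^{LS}\}\to1-\alpha$ and $\mathsf E_\tau\operatorname{vol}B_n^{LS}/\mathcal V_n(V^{LS}(\tau))\to1$.*

*Proof.* Put $e_t=\mathbf b_t-\mathbf b$ and $W=I-\tilde D^{-1}D$. By Lemma 1, $\|W\|=O_P(n^{-3\gamma/8})$. We have $e_t=We_{t-1}+\tilde D^{-1}\zeta_t$. Given the earlier subsamples, $\zeta_t$ is centered and its covariance has norm at most $C(1+\|e_{t-1}\|^2)/|J_t|$. Induction gives $\|e_t\|=o_P(1)$ for $t\ge1$. Moreover,
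$$Le_T=LW^Te_0+\sum_{t<T}LW^{T-t}\tilde D^{-1}\zeta_t+L\tilde D^{-1}\zeta_T ,$$
where $W^T$ denotes the $T$-th power of $W$.

The first term is $O_P(n^{-3/4})$. Since $L$ has only $q$ rows, each term of the sum is $O_P(n^{-3\gamma/8}n_1^{-1/2})=o_P(n^{-1/2})$. The last term is conditionally an average of independent vectors whose fourth moments are $O_P(1)$. Its conditional covariance is $n^{-1}(V^{LS}(\tau)+o_P(1))$, so Lyapunov's theorem applies.

Finally, $V^{LS}(\tilde\tau)$ is bounded, and it is consistent by (1). Both assertions follow. ∎

## 4 The Fisher information

For an increment $u=(\mathbf t_m,\Delta_m)_{m\le M}$ of $\tau$, let $g_m^u$ be the derivative of $\ln f_m$ in direction $u$. It is a polynomial of degree at most two, centered under $f_m$. Put
$$\|u\|_\tau^2=\sum_m\int(g_m^u)^2f_m=\sum_m\Big(\|\Sigma_m^{-1/2}\mathbf t_m\|^2+\tfrac12\|\Sigma_m^{-1/2}\Delta_m\Sigma_m^{-1/2}\|_F^2\Big).$$
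On $\Theta$ these norms are equivalent, with constants depending only on $K$. The resulting Hilbert space $H_\tau$ has dimension $P\le Cd^2$ and is an orthogonal sum of $M$ blocks.

The score of subject $j$ and the average information are
$$s_j^u=\sum_mw_j^mg_m^u,\qquad w_j^m=\frac{p_j^mf_m}{\sum_lp_j^lf_l},\qquad \mathcal I_\tau(u)=\frac1n\sum_j\mathsf E_\tau(s_j^u)^2 .$$
We identify the quadratic form $\mathcal I_\tau$ with its operator on $H_\tau$.

Let $S$ be the regressor block of $\Sigma_k$, and let $b=(b_1^k,\dots,b_d^k)^T$. Writing $\Delta=\Delta_k$, the derivative of $\beta$ is
$$\dot\beta_\tau u=LS^{-1}(\Delta_{XY}-\Delta_{XX}b).$$
This operator is Lipschitz in $\tau$, and its $q$ singular values lie in $[c,C]$. Define
$$V^F(\tau)=\dot\beta_\tau\,\mathcal I_\tau^{-1}\dot\beta_\tau^* .$$
This is $n$ times the block of the inverse information matrix that corresponds to $\beta$. It is the matrix underlying the parametric ellipsoids of [14].

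We say that the Fisher ellipsoid is *attainable* if some $B_n$ is honest on $\Theta$ and
$$\limsup_n\ \sup_{\tau\in\Theta}\frac{\mathsf E_\tau\operatorname{vol}B_n}{\mathcal V_n(V^F(\tau))}\le1 .$$

**Lemma 2.** *Under (A1), $\frac{\lambda}{81M}\|u\|_\tau^2\le\mathcal I_\tau(u)\le\|u\|_\tau^2$. Also $\mathsf E_\tau|s_j^u|^r\le(r-1)^r\|u\|_\tau^r$ for $r\ge2$.*

*Proof.* A polynomial $g$ of degree at most two in Gaussian variables satisfies $\|g\|_{L^r}\le(r-1)\|g\|_{L^2}$ [6, Chapter 5]. Together with $|s_j^u|^r\le\sum_mw_j^m|g_m^u|^r$, this gives both upper bounds. With $r=4$ and Hölder's inequality it also gives $\|g\|_{L^1}^2\ge\|g\|_{L^2}^2/81$.

Put $f=\sum_mf_m$, which dominates the density of every $\xi_j$. By (A1) and the Cauchy–Schwarz inequality,
$$\mathcal I_\tau(u)\ge\int\frac1n\sum_j\frac{(\sum_mp_j^mf_mg_m^u)^2}{f}\ge\lambda\sum_m\int\frac{(f_mg_m^u)^2}{f}\ge\frac\lambda M\sum_m\Big(\int|g_m^u|f_m\Big)^2 .\qquad∎$$

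In particular, the eigenvalues of $V^F$ lie in $[c,C]$.

The next lemma bounds the Taylor coefficients of a normal likelihood ratio on the whole tensor space, and not merely on product tensors. This is what allows $P$ to be almost as large as $n$.

**Lemma 3.** *Let $H^m$ be the $m$-th block of $H_\tau$. There are linear operators $\Lambda_r:(H^m)^{\otimes r}\to L^2(f_m)$ with $\|\Lambda_r\|\le3^r$ and $\Lambda_1x=g_m^x$ such that*
$$\frac{f_m(\cdot\,;\tau+x)}{f_m(\cdot\,;\tau)}=1+\sum_{r\ge1}\Lambda_rx^{\otimes r},\qquad x\in H^m,\ \|x\|<1/3 .$$

*Proof.* After an affine change of variables, $f_m$ is the density of a standard normal vector $z$. To a tensor $T$ of order $l$ corresponds a Hermite polynomial $\mathcal H(T)$, linear in $T$, for which [6, Chapter 3]
$$\mathsf E\big[\mathcal H(T)(z)\,e^{y^Tz-\|y\|^2/2}\big]=\langle T,y^{\otimes l}\rangle,\qquad\|\mathcal H(T)\|_{L^2}\le\sqrt{l!}\,\|T\|.$$
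Extend $\mathcal H$ linearly to sums of tensors of different orders. For $x_i=(\mathbf t_i,\Delta_i)$ set
$$\Lambda_r(x_1\otimes\dots\otimes x_r)=\frac1{r!}\mathcal H\big((\mathbf t_1+\Delta_1/2)\otimes\dots\otimes(\mathbf t_r+\Delta_r/2)\big).$$

The map $x\mapsto\mathbf t+\Delta/2$ is a contraction into $\mathbb R^{d+1}\oplus(\mathbb R^{d+1})^{\otimes2}$. Its $r$-th tensor power is a contraction into an orthogonal sum of $2^r$ spaces of tensors of order at most $2r$. Hence
$$\|\Lambda_r\|\le2^{r/2}\sqrt{(2r)!}/r!\le2^{3r/2}\le3^r .$$

The series therefore converges in $L^2$. The expectation of its sum multiplied by $e^{y^Tz}$ equals $\exp(\mathbf t^Ty+y^T(I+\Delta)y/2)$. This is the Laplace transform of $N(\mathbf t,I+\Delta)$, which identifies the sum. ∎

Fix $\tilde\tau\in\Theta$ and work in $H=H_{\tilde\tau}$. Define the $H$-valued score $\tilde s_j$ by $\langle u,\tilde s_j\rangle=\tilde s_j^u$, the score at $\tilde\tau$ in direction $u$. Put
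$$G(x)=\frac1n\sum_j\mathsf E_{\tilde\tau+x}\,\tilde s_j(\xi_j).$$

**Lemma 4.** *Assume (A1). Let $\delta=\|x\|\le1/30$ and $\tau=\tilde\tau+x$. Then*

1. *$G(x+y)-G(x)=\sum_{r\ge1}G_ry^{\otimes r}$ for $\|y\|<1/4$, where the operators $G_r:H^{\otimes r}\to H$ satisfy $\|G_r\|\le4^r$ and $\|G_1-\mathcal I_{\tilde\tau}\|\le C\delta$;*
2. *$\mathsf E_\tau(\tilde s_j^u)^4\le C\|u\|^4$ and $\|n^{-1}\sum_j\operatorname{Cov}_\tau\tilde s_j-\mathcal I_{\tilde\tau}\|\le C\delta$;*
3. *if $\tau\in\Theta$, then $\|V^F(\tau)-V^F(\tilde\tau)\|\le C\delta$.*

*Proof.* 1. Put $\Phi_m=n^{-1}\sum_jp_j^m\tilde s_j^u$, a function on $\mathbb R^{d+1}$. Then $\langle u,G(x)\rangle=\sum_m\int\Phi_mf_m(\cdot\,;\tilde\tau+x)$. By Jensen's inequality,
$$\sum_m\int\Phi_m^2f_m(\cdot\,;\tilde\tau)\le\mathcal I_{\tilde\tau}(u)\le\|u\|^2 .$$
The subspaces $(H^m)^{\otimes r}$ of $H^{\otimes r}$ are orthogonal. So Lemma 3 gives $G(x)=\sum_{r\ge1}G_r^0x^{\otimes r}$ with $\|G_r^0\|\le3^r$ and $G_1^0=\mathcal I_{\tilde\tau}$. Re-expanding at $x$ gives
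$$\|G_r\|\le\sum_{l\ge r}\binom lr3^l\delta^{l-r}=\frac{3^r}{(1-3\delta)^{r+1}}\le4^r ,$$
and $\|G_1-G_1^0\|\le3(1-3\delta)^{-2}-3\le C\delta$.

2. By Lemma 3, each component likelihood ratio differs from $1$ by at most $4\delta$ in $L^2$. Hence, for any function $\phi$,
$$|\mathsf E_\tau\phi(\xi_j)-\mathsf E_{\tilde\tau}\phi(\xi_j)|\le4\delta\,(\mathsf E_{\tilde\tau}\phi(\xi_j)^2)^{1/2}.$$
Apply this to the first, second and fourth powers of $\tilde s_j^u$, and use Lemma 2.

3. By boundedness we may assume that $\delta$ is small. Lemma 3 at $\tau$ shows that $\langle u,G_1u\rangle=n^{-1}\sum_j\operatorname{Cov}_\tau(\tilde s_j^u,s_j^u)$. The Cauchy–Schwarz inequality, statements 1 and 2, and Lemma 2 now give $\mathcal I_\tau(u)\ge(1-C\delta)\mathcal I_{\tilde\tau}(u)$. The same holds with $\tau$ and $\tilde\tau$ exchanged. It remains to use the Lipschitz property of $\dot\beta_\tau$ and the identity
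$$z^TV^F(\tau)z=\sup_u\frac{(z^T\dot\beta_\tau u)^2}{\mathcal I_\tau(u)}.\qquad∎$$

## 5 Parametric ellipsoids

Assume that $d^2/n\to0$. Compute the pilot $\tilde\tau$ from a regular subsample of size $n_1=\lceil d\sqrt n\rceil$. Let $J'$ be the remainder, and define $G$ by averaging over $J'$ only.

By Lemmas 2 and 4, there are constants $\delta_0\in(0,1/30]$ and $C_0$ with the following property. On the ball $\|x\|\le\delta_0$, the map $G$ is injective and the inverse of its derivative has norm at most $C_0$. Let $\hat x$ be the solution in this ball of
$$G(x)=\frac1{|J'|}\sum_{j\in J'}\tilde s_j(\xi_j),\tag{2}$$
and let $\hat x=0$ if there is none. Put $\hat\tau=\tilde\tau+\hat x$ and $B_n^F=B(\beta(\hat\tau),V^F(\tilde\tau))$.

Choosing estimating functions from a pilot is the idea of the adaptive estimators in [5, 13]. In (2) the score is frozen at the pilot, so the equation is exactly unbiased whatever the pilot error.

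**Theorem 2.** *Assume that*

1. *(A1) holds;*
2. *$d^2/n\to0$.*

*Then, uniformly on $\Theta$, $\mathsf P_\tau\{\beta\in B_n^F\}\to1-\alpha$ and $\mathsf E_\tau\operatorname{vol}B_n^F/\mathcal V_n(V^F(\tau))\to1$.*

*Proof.* Condition on the pilot. By Lemma 1, $\delta=\|\tau-\tilde\tau\|_{\tilde\tau}=O_P(d/\sqrt{n_1})=o_P(1)$, so we may assume $\delta\le\delta_0/2$. Let $\zeta$ be the right side of (2) minus its mean $G(\tau-\tilde\tau)$. It is an average of independent centered vectors, so Lemma 4 gives
$$\mathsf E\langle u,\zeta\rangle^4\le C\|u\|^4/n^2,\qquad\mathsf E\|\zeta\|^4\le CP^2/n^2\to0 .\tag{3}$$

1. *Solution of the equation.* For $y=\hat\tau-\tau$, equation (2) reads $\sum_rG_ry^{\otimes r}=\zeta$. Its formal solution is $y=\sum_{l\ge1}\Psi_l\zeta^{\otimes l}$, where $\Psi_1=G_1^{-1}$ and
$$\Psi_l=-G_1^{-1}\sum_{r=2}^lG_r\sum_{l_1+\dots+l_r=l}\Psi_{l_1}\otimes\dots\otimes\Psi_{l_r}.$$
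Operator norms multiply under Hilbert tensor products. So $\|\Psi_l\|$ is at most the $l$-th Taylor coefficient of the function $\phi(z)$ defined by
$$\phi=C_0\Big(z+\frac{16\phi^2}{1-4\phi}\Big),\qquad\phi(0)=0 .$$
This function is analytic at zero, so $\|\Psi_l\|\le C_1^l$.

Choose a constant $\delta_1>0$ with $C_1\delta_1\le1/2$ and $\phi(\delta_1)\le\delta_0/2$. On the event $\Omega=\{\|\zeta\|\le\delta_1\}$, the series converges absolutely and solves the equation within the required ball. Hence it equals $\hat\tau-\tau$. By (3), $\mathsf P(\Omega)\to1$.

2. *Nonlinear terms.* Let $(\zeta',\Omega')$ be an independent copy of $(\zeta,\Omega)$. Applying (3) twice gives $\mathsf E\langle\zeta,\zeta'\rangle^4\le CP^2/n^4$. For $T\in H^{\otimes l}$ with $l\ge2$,
$$\begin{aligned}\mathsf E[\langle T,\zeta^{\otimes l}\rangle^2\mathbb 1_\Omega]&\le\|T\|^2\,\big\|\mathsf E[\zeta^{\otimes2l}\mathbb 1_\Omega]\big\|\\&=\|T\|^2\big(\mathsf E[\langle\zeta,\zeta'\rangle^{2l}\mathbb 1_\Omega\mathbb 1_{\Omega'}]\big)^{1/2}\le C\|T\|^2\delta_1^{2l-4}P/n^2 .\end{aligned}$$
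Take $T=\Psi_l^*u$ and sum over $l$. For every unit vector $u$ we obtain
$$\big(\mathsf E[\langle u,y-G_1^{-1}\zeta\rangle^2\mathbb 1_\Omega]\big)^{1/2}\le C\sqrt P/n\le Cd/n=o(n^{-1/2}).\tag{4}$$
In particular, $\mathsf E[\langle u,y\rangle^2\mathbb 1_\Omega]\le C/n$.

3. *Passage to $\beta$.* Let $\Delta=\hat\Sigma_k-\Sigma_k$. Then
$$\beta(\hat\tau)-\beta(\tau)-\dot\beta_\tau y=-LS^{-1}\Delta_{XX}\,(S+\Delta_{XX})^{-1}(\Delta_{XY}-\Delta_{XX}b).$$
Both $LS^{-1}\Delta_{XX}$ and $\Delta_{XY}-\Delta_{XX}b$ consist of $O(d)$ bounded linear functionals of $y$. By step 2, each has norm $O_P(\sqrt{d/n})$. The middle factor is $O_P(1)$, because $\|y\|=o_P(1)$. So the remainder is $O_P(d/n)$, and (4) gives
$$\beta(\hat\tau)-\beta(\tau)=\dot\beta_\tau G_1^{-1}\zeta+o_P(n^{-1/2}).$$

Omitting the pilot subsample changes the average information by $O(n_1/n)$. By Lemma 4, the leading term therefore has conditional covariance $n^{-1}(V^F(\tilde\tau)+o_P(1))$, and Lyapunov's theorem applies to it. Finally, $V^F(\tilde\tau)$ is bounded and $V^F(\tilde\tau)-V^F(\tau)=o_P(1)$. ∎

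*Note.* Theorem 2 needs neither (A2) nor distinct components.

## 6 Lower bounds for confidence sets

We now describe a family in which the regressors identify the component, but in a way that cannot be learned from the sample.

Let $d_1=\lfloor(d-q)/2\rfloor\ge1$. Write $X'$ for the first $q$ regressors and $X''$ for the next $2d_1$. If one regressor is left over, it is independent standard normal in every component and plays no role. Put
$$\mathbf v=(v^1,\dots,v^M)^T=\Gamma_n^{-1}\mathbf e_k/A_n,$$
so that $v^k=1$ and $|v^m|\le1/\lambda$.

Fix $\rho=\rho_n\in(0,1/4]$. For an orthogonal $d_1\times d_1$ matrix $U$ and $h\in\mathbb R^q$, define $\tau(U,h)$ as follows.

- In every component, $X'$, $X''$ and $\varepsilon$ are independent, and $X'$ and $\varepsilon$ are standard normal.
- In component $m$, $Y=n^{-1/2}v^mh^TX'+\varepsilon$.
- In components $m\ne k$, $X''$ has the standard normal density $\varphi$. In component $k$ it has the density $\varphi_U$ of $N(0,I+\Delta_U)$, where
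$$\Delta_U=\rho\begin{pmatrix}0&U\\U^T&0\end{pmatrix}.$$

Thus $\beta=h/\sqrt n$. The family
$$\Theta^*=\{\tau(U,h):\ U\in O(d_1),\ \|h\|\le n^{1/4}\}$$
is contained in $\Theta$ for large $n$.

**Lemma 5.** *Assume (A1). Uniformly on $\Theta^*$, $V^{LS}=A_nI+o(1)$ and $V^F=F_nI+o(1)$, where the number $F_n$ has the following properties.*

1. *If $d_1\rho^2\to\infty$, then $F_n=1/\bar p_n+o(1)$.*
2. *Under (A2) there is $c_1\in(0,1]$ such that $F_n\le A_n/(1+c_1d_1\rho^2)$ whenever $d_1\rho^2\le c_1$.*

*Proof.* By (1) and Lemma 4, it suffices to take $h=0$. Then $LD^{-1}Z(Y-Z^T\mathbf b)=X'Y$, so $V^{LS}=A_nI$.

The vector $\dot\beta_\tau u$ consists of the $(X^i,Y)$ entries of $\Delta_k$, for $i\le q$. The weights $\mathbf w_j=(w_j^1,\dots,w_j^M)^T$ depend only on $X_j''$. The score of the $(X^i,Y)$ entry of $\Sigma_m$ is $w_j^mX^i_jY_j$. For a given $i$, these $M$ scores are the only coordinate scores that are odd in both $X^i$ and $Y$. They are therefore orthogonal to all the others. Hence $V^F=F_nI$, where
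$$\frac1{F_n}=\min_{\mathbf u\in\mathbb R^M,\ u^k=1}\ \frac1n\sum_j\mathsf E(\mathbf u^T\mathbf w_j)^2 .\tag{5}$$
Rotating one half of $X''$ shows that $F_n$ does not depend on $U$. Since $\Delta_U$ has eigenvalues $\pm\rho$,
$$\mathfrak a:=\int\sqrt{\varphi_U\varphi}=\Big(\frac{\sqrt{1-\rho^2}}{1-\rho^2/4}\Big)^{d_1/2}\le e^{-d_1\rho^2/8}.$$

1. Taking $\mathbf u=\mathbf e_k$ gives $1/F_n\le\bar p_n$. The form in (5) dominates $\mathbf u^T\Gamma_n\mathbf u$, so its minimizer is bounded. For this minimizer $|\mathbf u^T\mathbf w_j-1|\le C(1-w_j^k)$. Also
$$\mathsf E[\mathbb 1\{\kappa_j=k\}(1-w_j^k)]=\mathsf E[w_j^k(1-w_j^k)]\le\mathfrak a .$$
Restricting the expectations in (5) to the events $\{\kappa_j=k\}$ gives $1/F_n\ge\bar p_n-C\mathfrak a$.

2. Write $p=p_j^k$ and $x_j=\mathbf u^T\mathbf p_j$. Then
$$\mathbf u^T\mathbf w_j=x_j+(1-x_j)\frac{w_j^k-p}{1-p},\qquad\mathsf Ew_j^k=p .$$
For $d_1\rho^2\le1$,
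$$\frac{\operatorname{Var}w_j^k}{(1-p)^2}=p^2\int\frac{(\varphi_U-\varphi)^2}{p\varphi_U+(1-p)\varphi}\ge2c_0^2(1-\mathfrak a)\ge\frac{c_0^2d_1\rho^2}5=:t .$$
Let $y\ge0$ be given by $y^2=n^{-1}\sum_jx_j^2=\mathbf u^T\Gamma_n\mathbf u$, so that $y^2\ge1/A_n$. By the triangle inequality, the form in (5) is at least $y^2+t(1-y)^2$. If $t\le\sqrt\lambda$, this expression increases for $y\ge A_n^{-1/2}$. Moreover $1/A_n\le(\Gamma_n)_{kk}\le(1-c_0)^2$. Hence
$$1/F_n\ge1/A_n+tc_0^2\ge(1+tc_0^2)/A_n .$$
So $c_1=\min(c_0^4/5,\sqrt\lambda)$ works. ∎

The value $1/\bar p_n$ in statement 1 is also the variance bound when all the $\kappa_j$ are observed.

From now on $U$ is random, with the Haar distribution on $O(d_1)$, and independent of the labels. The next lemma shows that the $X''$ say little about a label unless $n\rho^4$ is appreciable, even if all other labels are disclosed. Its first step is the usual second moment calculation for covariance alternatives; compare [3].

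**Lemma 6.** *Let $\boldsymbol\eta_j$ be the conditional distribution of $\kappa_j$ given $X_1'',\dots,X_n''$ and all $\kappa_i$ with $i\ne j$. Then $\mathsf E\|\boldsymbol\eta_j-\mathbf p_j\|_1^2\le8n\rho^4$.*

*Proof.* Let $\mathsf P_N$ be the Haar mixture of the product densities $\varphi_U^{\otimes N}$. Gaussian integration gives
$$\int\frac{\varphi_U\varphi_{U'}}{\varphi}=\det(I-\Delta_U\Delta_{U'})^{-1/2}=\det(I-\rho^2U^TU')^{-1}.$$
Therefore
$$1+\chi^2(\mathsf P_N\,\|\,\varphi^{\otimes N})=\mathsf E\det(I-\rho^2U)^{-N}.$$

The coefficient of $t^r$ in $\det(I-tU)^{-N}$ is the character of $O(d_1)$ acting on homogeneous polynomials of degree $r$ in $N$ vectors. Its Haar average is the dimension of the space of invariant polynomials of that degree. By the first fundamental theorem of invariant theory [19], every such invariant is a polynomial in the $N(N+1)/2$ scalar products of the vectors. Thus
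$$\mathsf E\det(I-\rho^2U)^{-N}\le(1-\rho^4)^{-N(N+1)/2}.$$
Since $\mathrm{KL}\le\ln(1+\chi^2)$, we get $\mathrm{KL}(\mathsf P_{2n}\,\|\,\varphi^{\otimes2n})\le4n^2\rho^4$.

Let $\bar\varphi_l$ be the predictive density after $l$ observations from $\varphi_U$, and put $\mathcal K_l=\mathsf E\,\mathrm{KL}(\bar\varphi_l\,\|\,\varphi)$. The densities $\bar\varphi_l$ form a martingale, so $\mathcal K_l$ is nondecreasing by convexity. By the chain rule, $\sum_{l<2n}\mathcal K_l\le4n^2\rho^4$. Hence $\mathcal K_l\le4n\rho^4$ for $l\le n$.

The pairs $(\kappa_i,X_i'')$, $i\ne j$, are jointly independent of $\kappa_j$. Given these pairs, $X_j''$ has density $\varphi$ if $\kappa_j\ne k$. If $\kappa_j=k$, it has a predictive density $\bar\varphi_l$ with $l<n$. Mutual information is at most the average divergence from any fixed density. Taking this density to be $\varphi$ gives $\mathsf E\,\mathrm{KL}(\boldsymbol\eta_j\,\|\,\mathbf p_j)\le4n\rho^4$. Pinsker's inequality completes the proof. ∎

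**Theorem 3.** *Assume that*

1. *(A1) holds;*
2. *$B_n$ is honest on $\Theta^*$.*

*Then, with a constant $C_2$ depending only on $q,\alpha,\lambda$,*
$$\sup_{\tau\in\Theta^*}\mathsf E_\tau\operatorname{vol}B_n\ge\mathcal V_n(A_nI)\,\big(1-C_2n\rho^4-o(1)\big).$$

*Proof.* Put $\theta_j=v^{\kappa_j}$ and $\bar\theta_j=\mathsf E\theta_j=a_j^k/A_n$. Then $|\theta_j|\le1/\lambda$ and $n^{-1}\sum_j\bar\theta_j^2=1/A_n$.

1. *Disclosing a few labels.* We use the conditioning argument of [2, 15] to make the labels nearly uncorrelated. Draw indices $i_1,i_2,\dots$ independently and uniformly. Let $\mathcal Z_t$ consist of all the $X_j''$ and the pairs $(i_r,\kappa_{i_r})$, $r\le t$. The numbers
$$S_t=\frac1n\sum_j\mathsf E\big(\mathsf E[\theta_j\mid\mathcal Z_t]\big)^2$$
increase and are bounded by $\lambda^{-2}$. By the Cauchy–Schwarz inequality,
$$\operatorname{Cov}(\theta_i,\theta_j\mid\mathcal Z_t)^2\le\lambda^{-2}\operatorname{Var}\big(\mathsf E[\theta_j\mid\mathcal Z_t,\kappa_i]\ \big|\ \mathcal Z_t\big).$$
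After taking expectations and averaging over $i$ and $j$, the right side equals $\lambda^{-2}(S_{t+1}-S_t)$. So for some nonrandom $t\le\sqrt n$, and $\mathcal Z=\mathcal Z_t$,
$$\frac1{n^2}\sum_{i,j}\mathsf E\operatorname{Cov}(\theta_i,\theta_j\mid\mathcal Z)^2\le\lambda^{-4}n^{-1/2}.\tag{6}$$

Let $\hat\theta_j=\mathsf E[\theta_j\mid\mathcal Z]$. Then
$$\frac1n\sum_j\hat\theta_j^2-\frac1{A_n}=\frac1n\sum_j(\hat\theta_j-\bar\theta_j)^2+\mathsf E\Big[\frac2n\sum_j\bar\theta_j(\theta_j-\bar\theta_j)\ \Big|\ \mathcal Z\Big].$$
The last term is $O(n^{-1/2})$ in $L^2$. In the first sum, apply Lemma 6 and Jensen's inequality to all $j$ except the at most $\sqrt n$ disclosed indices. This gives
$$\mathsf E\Big(\frac1n\sum_j\hat\theta_j^2-\frac1{A_n}\Big)_+\le8\lambda^{-2}n\rho^4+o(1).\tag{7}$$

2. *Reduction to a linear model.* Regard $\mathcal Z$ as part of the data. Its law does not depend on $h$, and $(\mathcal Z,\theta)$ is independent of all the $X_j'$ and $\varepsilon_j$. Consider the auxiliary model
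$$Y_j=n^{-1/2}\hat\theta_j\,h^TX_j'+\varepsilon_j .\tag{8}$$
Given $\mathcal Z$ and the $X_j'$, the $\chi^2$-divergence of the true law of $(Y_j)$ from (8) is the conditional expectation of $e^{\mathcal R}-1$, where
$$\mathcal R=\frac1n\sum_j(\theta_j-\hat\theta_j)(\theta_j'-\hat\theta_j)(h^TX_j')^2 .$$
Here $\theta'$ is a conditionally independent copy of $\theta$.

Fix $h$. By (6), $\mathsf E\mathcal R^2\le3\|h\|^4\lambda^{-4}n^{-1/2}$. Also $|\mathcal R|\le8\|h\|^2/\lambda^2$ on the event $n^{-1}\sum_j(h^TX_j')^2\le2\|h\|^2$, whose probability tends to one. So the conditional divergence tends to zero in probability. Hence the total variation distance between the two laws of the data tends to zero.

3. *Volume.* Give $h$ the prior $N(0,\sigma^2I)$, with $\sigma$ fixed. By dominated convergence, the two joint laws of $h$ and the data also merge in total variation. In model (8) the posterior of $h$ is normal with precision
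$$\Pi=\sigma^{-2}I+\frac1n\sum_j\hat\theta_j^2X_j'X_j'^T .$$

Let $\varphi_q$ be the standard normal density on $\mathbb R^q$, and put
$$\psi(x)=\int(\varphi_q-x)_+,\qquad x_0=(2\pi)^{-q/2}e^{-Q/2},\qquad\nu=x_0A_n^{-q/2}.$$
For $\mathcal B=\sqrt nB_n$, integrating the posterior density minus $\nu$ over $\mathcal B$ gives
$$\mathsf P\{h\in\mathcal B\mid\text{data}\}-\min(1,\nu\operatorname{vol}\mathcal B)\le\psi(x_0y^{-q/2}),\qquad y=A_n(\det\Pi)^{1/q}.\tag{9}$$
We have $\psi(x_0)=1-\alpha-x_0\omega$ and $0\le-x\psi'(x)=x\operatorname{vol}\{\varphi_q>x\}\le1$. Hence
$$\psi(x_0y^{-q/2})\le1-\alpha-x_0\omega+\tfrac q2(y-1)_+ .$$
Next, $y\le A_n\operatorname{tr}\Pi/q$. The quantity $\operatorname{tr}\Pi/q$ differs from $\sigma^{-2}+n^{-1}\sum_j\hat\theta_j^2$ by $o(1)$ in $L^1$. So (7) gives
$$\mathsf E(y-1)_+\le\lambda^{-1}(\sigma^{-2}+8\lambda^{-2}n\rho^4)+o(1).$$

The variable $\mathbb 1\{h\in\mathcal B\}-\min(1,\nu\operatorname{vol}\mathcal B)$ is bounded. Its expectation therefore changes by $o(1)$ when we return from (8) to the true model. Since $\mathsf P\{\|h\|>n^{1/4}\}\to0$, honesty shows that this expectation is at least
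$$1-\alpha-\nu n^{q/2}\sup_{\Theta^*}\mathsf E_\tau\operatorname{vol}B_n-o(1).$$
Comparing with the expectation of (9), we obtain
$$\nu n^{q/2}\sup_{\Theta^*}\mathsf E_\tau\operatorname{vol}B_n\ge x_0\omega-\frac q{2\lambda}\big(\sigma^{-2}+8\lambda^{-2}n\rho^4\big)-o(1).$$
As $\sigma$ is arbitrary, the theorem holds with $C_2=4q/(\lambda^3x_0\omega)$. ∎

**Theorem 4.** *Assume that (A1) holds.*

1. *If (A2) holds and $n\le Rd^2$ for a constant $R\ge1$, then every $B_n$ that is honest on $\Theta$ satisfies*
$$\liminf_n\ \sup_{\tau\in\Theta}\frac{\mathsf E_\tau\operatorname{vol}B_n}{\mathcal V_n(V^F(\tau))}\ge1+\frac cR,$$
*where $c>0$ does not depend on $R$.*
2. *If (A2) holds, the Fisher ellipsoid is attainable if and only if $d^2/n\to0$.*
3. *Let $n/d^2\to0$, and define $\Theta^*$ with $\rho^2=(d_1\sqrt n)^{-1/2}$. Then, uniformly on $\Theta^*$,*
$$\frac{\mathcal V_n(V^{LS}(\tau))}{\mathcal V_n(V^F(\tau))}=(A_n\bar p_n)^{q/2}+o(1),$$
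*while every $B_n$ that is honest on $\Theta^*$ satisfies*
$$\liminf_n\ \sup_{\tau\in\Theta^*}\frac{\mathsf E_\tau\operatorname{vol}B_n}{\mathcal V_n(V^{LS}(\tau))}\ge1 .$$
*If also $d\le n^{1-\gamma}$ for some $\gamma\in(0,1)$, equality is attained by $B_n^{LS}$, which is honest on all of $\Theta$.*

*Proof.* 1. Choose $\rho$ so that $d_1\rho^2=c'/R$, where $c'=c_1\min(1,1/(40C_2))$. Put $x=c_1c'/R\le1$. For large $n$ we have $d^2\le5d_1^2$, so
$$C_2n\rho^4\le5C_2c'^2/R\le x/8 .$$
By Theorem 3 and Lemma 5, the lower limit is at least
$$(1+x)^{q/2}(1-x/8)\ge(1+x/3)(1-x/8)\ge1+x/6 .$$

2. Sufficiency is Theorem 2. If $d^2/n\not\to0$, then $n\le Rd^2$ along a subsequence, for some $R$. The proof of statement 1 applies along this subsequence.

3. Here $\rho\to0$, $d_1\rho^2=(d_1/\sqrt n)^{1/2}\to\infty$ and $n\rho^4=\sqrt n/d_1\to0$. Apply Lemma 5 and Theorems 3 and 1. ∎

*Note.* Statement 3 requires honesty only on $\Theta^*$. It therefore applies even to a statistician who knows every feature of the model except $U$ and $h$.

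## 7 Examples

In statement 3 of Theorem 4, the best attainable volume exceeds the Fisher volume by the factor $(A_n\bar p_n)^{q/2}$. We compute it for two designs with $M=2$.

The simulations of [14] use $p_j^1=u_j^1/(u_j^1+u_j^2)$ with independent uniform variables $u_j^m$. Almost surely, $\bar p_n\to1/2$, and the eigenvalues of $\Gamma_n$ tend to $1/2$ and $3/2-2\ln2$. Hence
$$A_n\to1+\frac1{3-4\ln2}\approx5.40 .$$
For two slopes, the Fisher ellipse understates the attainable area on $\Theta^*$ by a factor of about $2.70$.

Now take two groups of equal size with $p_j^1=1/2\pm t$, where $0<t<1/2$. Then
$$A_n\bar p_n=\frac12+\frac1{8t^2}.$$
For $t=0.05$ and two slopes the factor is $50.5$. It grows without bound as $t$ decreases.

## 8 Concluding remarks

Under (A1) and (A2), the parametric ellipsoid of [14] describes an accuracy that is uniformly achievable on $\Theta$ exactly when $d^2=o(n)$. For $\sqrt n\ll d\le n^{1-\gamma}$, uniform $\sqrt n$-inference remains possible. In that range, however, least squares already gives the smallest worst-case volume on $\Theta^*$. The obstruction comes from the unobserved labels, since efficiency for a single normal sample persists throughout this range [7].

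The results have the following limits. The number $q$ of slopes is fixed. The lower bounds are worst-case statements, proved on a family where the regression coefficients of the components are close to each other. The upper bounds concern the estimators of Sections 3 and 5, and we do not establish the coverage of the EM-based ellipsoid itself for growing $d$. When $n/d^2$ has a finite positive limit, Theorem 4 proves a loss of efficiency but does not determine its exact size.

## References

1. Ashtiani, H., Ben-David, S., Harvey, N.J.A., Liaw, C., Mehrabian, A., Plan, Y.: Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. J. ACM 67(6) (2020)
2. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: Proc. FOCS (2011)
3. Cai, T.T., Ma, Z.: Optimal hypothesis testing for high dimensional covariance matrices. Bernoulli 19 (2013)
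4. Cai, T.T., Zhang, L.: A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. Ann. Statist. 49 (2021). arXiv:1912.02872
5. Doronin, O.V.: Adaptive estimation for a semiparametric model of mixture. Theory Probab. Math. Statist. 91, 29–41 (2015)
6. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
7. Koltchinskii, V., Zhilova, M.: Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. Ann. Statist. 49 (2021). arXiv:1912.08877
8. Lelarge, M., Miolane, L.: Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792 (2019)
9. Lin, L., Su, F., Mou, W., Ding, P., Wainwright, M.J.: When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909 (2024)
10. Liubashenko, D., Maiboroda, R.: Linear regression by observations from mixture with varying concentrations. Mod. Stoch. Theory Appl. 2(4), 343–353 (2015)
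11. Ma, Y., Wang, Y.: Efficient distribution estimation for data with unobserved sub-population identifiers. Electron. J. Stat. 6 (2012)
12. Maiboroda, R., Sugakova, O.: Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. J. Nonparametr. Stat. 24(1) (2012)
13. Maiboroda, R., Sugakova, O., Doronin, A.: Generalized estimating equations for mixtures with varying concentrations. Canad. J. Statist. 41(2), 217–236 (2013)
14. Miroshnichenko, V., Maiboroda, R.: Confidence ellipsoids for regression coefficients by observations from a mixture. Mod. Stoch. Theory Appl. 5(2), 225–245 (2018)
15. Montanari, A.: Estimating random variables from random sparse observations. Eur. Trans. Telecommun. 19 (2008)
16. Portnoy, S.: Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. Ann. Statist. 16 (1988)
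17. Ritov, Y., Bickel, P.J.: Achieving information bounds in non and semiparametric models. Ann. Statist. 18 (1990)
18. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
19. Weyl, H.: The Classical Groups. Princeton University Press (1939)
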